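\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,cite,hyperref}
\setlist[enumerate]{label={\rm(\alph*)},noitemsep,topsep=2pt}

\def\B{\mathbb{B}}
\def\R{{\bf R}}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\L{{\mathscr{L}}}
\def\ox{{\bar{x}}}
\def\oy{{\bar{y}}}
\def\oz{{\bar{z}}}
\def\ty{{\tilde{y}}}
\def\hy{{\hat{y}}}
\def\la{\langle}
\def\ra{\rangle}
\def\Th{\Theta}
\def\Lm{\Lambda}
\def\ph{\varphi}
\def\d{{\rm d}}
\def\dl{d_\Lambda}
\def\dist{{\rm dist}}
\def\ri{{\rm ri}\,}
\def\aff{{\rm aff}\,}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
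\begin{center}
{\Large\bf Linear Convergence of Augmented Lagrangian Methods for Composite Problems under Second-Order Sufficiency at a Single Multiplier}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
We study the augmented Lagrangian method (ALM) for nonconvex composite problems with an arbitrary closed convex outer function and an arbitrary closed convex constraint set. We first extend the local Q-linear convergence theorem of Hang and Sarabi to this setting, where the error bound behind their proof can fail. Their semi-stability assumption is not needed at relative interior multipliers, and an example shows that it cannot be dropped in general. We then add a restart rule for the multiplier. If the second-order sufficient condition holds at one multiplier, the primal iterates and the KKT residuals of the restarted method converge R-linearly from any dual starting point, with bounded penalty parameters and without calmness. If the multiplier mapping is also calm at some multiplier, then the restarts stop and the primal-dual sequence converges Q-linearly, with a factor inversely proportional to the penalty parameter.\\[1ex]
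{\bf Keywords.} augmented Lagrangian, nonunique Lagrange multipliers, second-order sufficient condition, calmness, restart, Q-linear convergence.\\[1ex]
{\bf Mathematics Subject Classification (2020)} 90C26, 90C31, 65K05, 49J52}

\section{Introduction}

The augmented Lagrangian method goes back to Hestenes \cite{Hes} and Powell \cite{Pow}. For nonconvex problems, its rate of convergence was long known only under conditions that force the Lagrange multiplier to be unique. Fern\'andez and Solodov \cite{FS} lifted this restriction for nonlinear programs (NLPs). They proved primal-dual Q-linear convergence when the method starts near a pair satisfying the second-order sufficient condition (SOSC). Their argument rests on an error bound for the Karush--Kuhn--Tucker (KKT) system. A second line of analysis, due to Rockafellar \cite{R23}, treats the ALM as a proximal point method for a local dual problem. It requires strong variational sufficiency, which for NLPs is the strong SOSC.

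This paper concerns the composite problem
\begin{equation}\label{comp}
\mbox{minimize}\;\;\psi(x):=\ph(x)+g(\Phi(x))\quad\mbox{subject to}\;\;x\in\Th.
\end{equation}
Here $\X$ and $\Y$ are Euclidean spaces with $m:=\dim\Y\ge1$, the mappings $\ph:\X\to\R$ and $\Phi:\X\to\Y$ are ${\cal C}^2$, the function $g:\Y\to(-\infty,\infty]$ is proper, lsc, and convex, and $\Th$ is closed and convex. The augmented Lagrangian is
\begin{equation}\label{aug}
\L(x,y,\rho):=\min_{u\in\Y}\big\{\ph(x)+g(\Phi(x)+u)-\la y,u\ra+\tfrac\rho2\|u\|^2\big\}.
\end{equation}
The ALM takes for $x^{k+1}$ an approximate minimizer of $\L(\cdot,y^k,\rho_k)$ over $\Th$ and then sets $y^{k+1}=y^k+\rho_k\nabla_y\L(x^{k+1},y^k,\rho_k)$.

The closest earlier work is by Hang and Sarabi \cite{HS}. Their main result, \cite[Theorem~5.6]{HS}, gives primal-dual Q-linear convergence near a KKT pair $(\ox,\oy)$ under the SOSC and five further hypotheses:
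\begin{itemize}[noitemsep,topsep=2pt,leftmargin=3em]
\item[(H1)] $\Th$ is affine;
\item[(H2)] $g$ is ${\cal C}^2$-decomposable and nondegenerate, or $g$ is twice epi-differentiable and the semi-strict graphical derivative of $\partial g$ obeys a certain formula;
\item[(H3)] the second subderivative of $g$ is semi-stable for $\oy$;
\item[(H4)] the multiplier mapping is calm at $\oy$;
\item[(H5)] the starting multiplier is close to $\oy$.
\end{itemize}
It followed results for piecewise linear-quadratic $g$ \cite{HS21}, for cone-reducible constraints with a unique multiplier \cite{KS}, and for semidefinite programs (SDPs) at relative interior multipliers \cite{WD}. For equality constraints, the SOSC can be relaxed to noncriticality, again under (H5) \cite{IKS}. De Marchi and Mehlitz \cite{DM} allow a nonconvex $g$ and obtain rates from an error bound at the limit. The recent papers \cite{AHPS,KK} prove boundedness of the multipliers of the safeguarded ALM under weak constraint qualifications. Without (H5), the dual iterates can approach a critical multiplier, at which the SOSC fails and convergence can be slow; see \cite{Iz,IS}.

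We improve \cite[Theorem~5.6]{HS} in two stages. Theorem~\ref{lcon} keeps the usual multiplier update and removes (H1) and (H2). It also removes (H3) if $\oy$ lies in the relative interior of the multiplier set or if that set is polyhedral. The KKT error bound can fail in this generality, and we replace it by a sharp lower estimate for the augmented dual gap. Our stopping test includes a condition on function values. This condition cannot be omitted, and it holds automatically in the setting of \cite{HS}.

For the usual update, none of (H3)--(H5) can simply be dropped; see Examples~\ref{ex2} and \ref{ex3}. Our main result, Theorem~\ref{main}, shows that a restart rule for the multiplier removes all three obstructions. Suppose that the SOSC holds at one multiplier, and let the dual starting point be arbitrary.
\begin{itemize}[noitemsep,topsep=2pt]
\item With none of (H1)--(H5), and with bounded penalty parameters, the primal iterates and the KKT residuals converge R-linearly. The rate per subproblem depends only on $m$.
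\item If the multiplier mapping is calm at some multiplier, possibly a different one, there are only finitely many restarts. The method then becomes the usual ALM and converges Q-linearly with factor $O(1/\rho_k)$.
\item Under the hypotheses of \cite{HS}, no restart occurs.
\end{itemize}
The restart points come from the shallow-cut ellipsoid method of Yudin and Nemirovskii \cite{YN,GLS}. Applying cutting planes to a Lagrangian dual is a known device; see \cite{Xu} for its use within an ALM for convex problems. Our observation is that shallow cuts also center the multiplier. They drive it toward a compact part of the relative interior of the multiplier set, where uniform quadratic growth and calmness are both inherited.

Section~\ref{pre} fixes the setting. Section~\ref{calm} derives dual growth from calmness, and Section~\ref{growth} treats uniform quadratic growth. Section~\ref{local} contains the local theorem and the counterexamples, and Section~\ref{global} analyzes the restarted method. The ellipsoid update is verified in Section~\ref{appe}.

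\section{Preliminaries}\label{pre}

\subsection{Notation and Standing Assumptions}

We follow the notation of \cite{RW}. In particular, $\B$ is the closed unit ball, $\B_\gamma(y)=y+\gamma\B$, and $\delta_S$, $N_S$, $P_S$, $\ri S$, $\aff S$ are the indicator function, normal cone, projection, relative interior, and affine hull of a convex set $S$. The letter $C$ denotes positive constants that may change from line to line. They never depend on $\rho$ or on the iteration counter.

For a convex function $f$ and $v\in\partial f(z)$, put
$$
\Delta_t^2f(z,v)(w)=\frac{f(z+tw)-f(z)-t\la v,w\ra}{t^2/2},\qquad
\d^2f(z,v)(w)=\liminf_{t\searrow0,\;w'\to w}\Delta_t^2f(z,v)(w').
$$
The second subderivative $\d^2f(z,v)$ is {\em semi-stable} if this lower limit is unchanged, for every $w$, when $v$ is replaced by $v'\to v$ with $v'\in\partial f(z)$. This notion is from \cite[Definition~4.1 and Proposition~4.2]{HS}. Polyhedral functions have this property \cite[Section~4]{HS}.

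Fix $\ox\in\Th$ with $\psi(\ox)$ finite, and set $\oz=\Phi(\ox)$, $J=\nabla\Phi(\ox)$, and $L(x,y)=\ph(x)+\la y,\Phi(x)\ra$. The {\em multiplier mapping} is defined for $p=(a,b,v)\in\X\times\Y\times\X$ by
$$
M(p)=\big\{y\in\Y\;\big|\;v\in\nabla_xL(\ox,y)+N_\Th(\ox+a),\;\;y\in\partial g(\oz+b)\big\}.
$$
We assume that the closed convex set $\Lm:=M(0)$ of Lagrange multipliers is nonempty, and we write $\dl(y)=\dist(y,\Lm)$. We say that $M$ is {\em calm at} $\hy\in\Lm$ if, for some constant $C$ and some neighborhood $V$ of $\hy$,
$$
\dl(y)\le C\|p\|\quad\mbox{whenever}\quad y\in M(p)\cap V.
$$
Only small $p$ matter here, since $\dl$ is locally bounded. If $\Th$ is polyhedral, then $N_\Th(\ox+a)\subset N_\Th(\ox)$ for small $a$, so this is exactly the calmness assumed in \cite{HS}. The {\em SOSC at} $\oy\in\Lm$ reads
\begin{equation}\label{sosc}
\la\nabla^2_{xx}L(\ox,\oy)w,w\ra+\d^2\delta_\Th\big(\ox,-\nabla_xL(\ox,\oy)\big)(w)+\d^2g(\oz,\oy)(Jw)>0\quad\mbox{for all }w\ne0.
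\end{equation}
For polyhedral $\Th$, the middle term is the indicator function of the critical cone, and \eqref{sosc} is the SOSC of \cite{HS}.

\medskip\noindent{\bf Standing assumption.} {\em The set $\Th$ is compact and $\ox$ is the only solution to \eqref{comp}.}\medskip

This costs nothing in a local analysis. The SOSC makes $\ox$ a strict local minimizer, as the computation \eqref{quot} below shows with $u^k=0$. We may therefore intersect $\Th$ with a small box centered at $\ox$. Doing so does not affect $\Lm$, calmness, semi-stability, or the SOSC. The subproblems in \cite[Proposition~5.3]{HS} are localized in the same way.

As the KKT residual we use
$$
r(x,y)=\|x-P_\Th(x-\nabla_xL(x,y))\|+\|\Phi(x)-{\rm prox}_g(\Phi(x)+y)\|.
$$
It is Lipschitz continuous on bounded sets and vanishes on $\{\ox\}\times\Lm$. If $\Th$ is affine around $\ox$, it agrees with the residual of \cite{HS} at the points of $\Th\times\Y$ near $(\ox,\oy)$.

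\subsection{Inexact Steps of ALM}

Put $F_y(x,u)=\ph(x)+g(\Phi(x)+u)-\la y,u\ra-\psi(\ox)$. This expression is affine in $y$, and with $z=\Phi(x)+u$ we have
\begin{equation}\label{split}
F_y(x,u)=\big[L(x,y)-L(\ox,y)\big]+\big[g(z)-g(\oz)-\la y,z-\oz\ra\big].
\end{equation}
Following the augmented duality of Rockafellar \cite{R74}, define the {\em dual gap}
$$
f_\rho(y)=\psi(\ox)-\min_{x\in\Th}\L(x,y,\rho)=\sup_{x\in\Th,\,u\in\Y}\big\{-F_y(x,u)-\tfrac\rho2\|u\|^2\big\},\qquad\rho>0.
$$
It is finite, convex, and nonnegative. For $\kappa\in\R$ and $\sigma\ge0$, let
$$
\Lm(\kappa,\sigma)=\big\{y\in\Y\;\big|\;F_y(x,u)+\tfrac\sigma2\|u\|^2\ge\tfrac\kappa2\|x-\ox\|^2\;\mbox{ for all }x\in\Th,\ u\in\Y\big\}.
$$
Thus $\Lm(0,\sigma)$ is the zero set of $f_\sigma$ when $\sigma>0$.

\begin{Definition}
An {\em $\epsilon$-step from $(y,\rho)$} is a triple $(x,u,y^+)$ with $x\in\Th$, $u=-\nabla_y\L(x,y,\rho)$, and $y^+=y-\rho u$, such that
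\begin{equation}\label{test}
\dist\big(-\nabla_x\L(x,y,\rho),N_\Th(x)\big)\le\epsilon\quad\mbox{and}\quad\L(x,y,\rho)\le\min_\Th\L(\cdot,y,\rho)+\epsilon^2.
\end{equation}
\end{Definition}

Exact minimizers exist and give $0$-steps. By \cite[Theorem~2.26]{RW}, the vector $u$ attains the minimum in \eqref{aug}, and
\begin{equation}\label{opt}
y^+\in\partial g(\Phi(x)+u),\qquad\nabla_x\L(x,y,\rho)=\nabla_xL(x,y^+).
\end{equation}

\begin{Proposition}\label{basic}
Every $\epsilon$-step $(x,u,y^+)$ from $(y,\rho)$ has the following properties.
\begin{enumerate}
\item $r(x,y^+)\le\epsilon+\|u\|$.
\item $y^+\in M(p)$ for some $p$ with $\|p\|\le C(\|x-\ox\|+\|u\|+\epsilon)$, where $C$ depends only on the problem and on a bound for $\|y^+\|$.
\item For every $\ty\in\Lm(\kappa,\sigma)$,
$$
f_\rho(y)+\tfrac\kappa2\|x-\ox\|^2+\tfrac{\rho-\sigma}2\|u\|^2\le\la y-\ty,u\ra+\epsilon^2.
$$
\end{enumerate}
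\end{Proposition}
\begin{proof}
Choose $n\in N_\Th(x)$ with $\|\nabla_xL(x,y^+)+n\|\le\epsilon$. We have $x=P_\Th(x+n)$ and, by \eqref{opt}, $y^+=(I-{\rm prox}_g)(\Phi(x)+u+y^+)$. Both $P_\Th$ and $I-{\rm prox}_g$ are nonexpansive, which gives (a). For (b), take $p=(x-\ox,\;\Phi(x)+u-\oz,\;\nabla_xL(\ox,y^+)+n)$. For (c), write the second test in \eqref{test} as
$F_\ty(x,u)-\la y-\ty,u\ra+\frac\rho2\|u\|^2\le-f_\rho(y)+\epsilon^2$
and use the definition of $\Lm(\kappa,\sigma)$.
\end{proof}

\section{Calmness and Growth of the Dual Gap}\label{calm}

In this section we express calmness through a single convex function. Convexity then lets us move calmness from one multiplier to others and turn it into a lower bound for $f_\rho$. Linearizing \eqref{split} leads to
$$
Q_y(a,b)=\la\nabla_xL(\ox,y),a\ra+\delta_\Th(\ox+a)+g(\oz+b)-g(\oz)-\la y,b\ra,
$$
and we set
$$
H(y)=\max_{(a,b)\in\X\times\Y}\big\{-Q_y(a,b)-\tfrac12\|(a,b)\|^2\big\}.
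$$
Since $Q_y(a,b)=Q_0(a,b)-\la y,b-Ja\ra$, the function $H$ is the conjugate of a strongly convex function composed with a linear mapping. Hence it is finite, convex, and ${\cal C}^1$. The unique maximizer $(a,b)$ satisfies
\begin{equation}\label{Hprop}
\nabla H(y)=b-Ja,\qquad\|(a,b)\|^2\le2H(y),\qquad y-b\in M(a,b,-a-J^*b).
\end{equation}
The inequality comes from strong concavity and $Q_y(0,0)=0$, and the inclusion is the optimality condition. For $y\in\Lm$ we have $Q_y\ge0$. Together with \eqref{Hprop}, this shows that $H\ge0$ and that the zero set of $H$ is $\Lm$.

\begin{Lemma}\label{Hup}
If $y\in M(p)$, then $H(y)\le(1+\|J\|)\,\dl(y)\|p\|+2\|p\|^2$.
\end{Lemma}
\begin{proof}
Let $p=(a,b,v)$ and $\ty=P_\Lm(y)$. Then $(v,0)\in\partial Q_y(a,b)$. Since $Q_\ty\ge0$, every $(a',b')$ satisfies
$$
Q_y(a',b')\ge Q_y(a,b)+\la v,a'-a\ra\ge-\la y-\ty,b-Ja\ra+\la v,a'-a\ra.
$$
Therefore $H(y)\le\dl(y)\|b-Ja\|+\|v\|\|a\|+\frac12\|v\|^2$.
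\end{proof}

Part (a) below is a variant of the equivalence between metric subregularity and quadratic growth in \cite{AG}. A related equivalence for convex conic programs appears in \cite{DLY}.

\begin{Proposition}\label{transfer}
The following statements hold.
\begin{enumerate}
\item $M$ is calm at $\hy\in\Lm$ if and only if there is $\ell>0$ such that
\begin{equation}\label{Hgrow}
\dl(y)^2\le\ell H(y)\quad\mbox{for all $y$ near $\hy$}.
\end{equation}
\item If $M$ is calm at one point of $\Lm$, then it is calm at every point of $\ri\Lm$.
\end{enumerate}
\end{Proposition}
\begin{proof}
Let $M$ be calm at $\hy$ and let $y$ be near $\hy$. Then $H(y)$ is small, so the point $y-b$ in \eqref{Hprop} is near $\hy$ too. Hence
$$
\dl(y)\le\|b\|+C\|(a,b,-a-J^*b)\|\le C\sqrt{H(y)}.
$$
Conversely, \eqref{Hgrow} and Lemma~\ref{Hup} give $\dl(y)^2\le C(\dl(y)\|p\|+\|p\|^2)$ for $y\in M(p)$ near $\hy$. This implies $\dl(y)\le C\|p\|$ and proves (a).

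For (b), assume \eqref{Hgrow} and take $y'\in\ri\Lm$. Fix $t\in(0,1)$ so small that \eqref{Hgrow} applies to $y_t=\hy+t(y-\hy)$ for all $y\in\B_1(y')$. By convexity of $H$,
$$
t^2\dist(y,\aff\Lm)^2=\dist(y_t,\aff\Lm)^2\le\dl(y_t)^2\le\ell H(y_t)\le\ell tH(y).
$$
Near $y'$ we have $\dist(y,\aff\Lm)=\dl(y)$, so (a) applies at $y'$.
\end{proof}

The next estimate takes the place of the KKT error bound. The exact leading coefficient matters, because it will cancel against an upper estimate.

\begin{Theorem}\label{gap}
If $M$ is calm at $\hy\in\Lm$, then there are a constant $C$ and a neighborhood $V$ of $\hy$ such that
$$
f_\rho(y)\ge\frac{\dl(y)^2}{2\rho}-C\frac{\dl(y)^2}{\rho^2}\quad\mbox{for all }y\in V\mbox{ and }\rho\ge1.
$$
\end{Theorem}
\begin{proof}
Let $y$ be near $\hy$, with $d:=\dl(y)\le1$. Let $y'$ minimize $H+\frac1{2\rho}\|\cdot-y\|^2$, let $(a,b)$ be the maximizer defining $H(y')$, and put $u'=\nabla H(y')=b-Ja$. Then $y-y'=\rho u'$. Comparison with $P_\Lm(y)$ gives $\rho\|u'\|\le d$. So $y'$ is near $\hy$ uniformly in $\rho$, and \eqref{Hgrow} applies to $y'$. By convexity, $H(y')\le\|u'\|\dl(y')$. Using \eqref{Hgrow} and \eqref{Hprop}, we get
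$$
\dl(y')\le\ell\|u'\|,\qquad\|a\|^2\le2\ell\|u'\|^2,\qquad d\le(\rho+\ell)\|u'\|.
$$
Set $x=\ox+a\in\Th$ and $u=\oz+b-\Phi(x)$. Taylor's formula, \eqref{split}, and $Q_{y'}(a,b)\le0$ yield
$$
\|u-u'\|\le C\|a\|^2\le C\|u'\|^2,\qquad F_{y'}(x,u)\le Q_{y'}(a,b)+C\|a\|^2\le C\|u'\|^2.
$$
Since $\rho\|u'\|^2\le1$, it follows that
$$
-f_\rho(y)\le F_y(x,u)+\tfrac\rho2\|u\|^2=F_{y'}(x,u)+\tfrac\rho2\|u-u'\|^2-\tfrac\rho2\|u'\|^2\le C\|u'\|^2-\tfrac\rho2\|u'\|^2.
$$
To finish, use $d/(\rho+\ell)\le\|u'\|\le d/\rho$ and $\rho/(\rho+\ell)^2\ge1/\rho-2\ell/\rho^2$.
\end{proof}

\section{Uniform Quadratic Growth}\label{growth}

We say that {\em uniform quadratic growth} holds at $\hy\in\Lm$ if $\Lm\cap V\subset\Lm(\kappa,\sigma)$ for some $\kappa>0$, $\sigma\ge0$, and some neighborhood $V$ of $\hy$. In \cite{HS} this property is derived from semi-stability. We show that on $\ri\Lm$ it follows from growth at a single point, because $F_y$ is affine in $y$.

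\begin{Lemma}\label{sets}
The following statements hold.
\begin{enumerate}
\item $\Lm(\kappa,\sigma)\subset\Lm$, and every bounded subset of $\Lm$ lies in $\Lm(-C,0)$ for some $C$.
\item $(1-t)\Lm(\kappa,\sigma)+t\Lm(\kappa',\sigma)\subset\Lm((1-t)\kappa+t\kappa',\sigma)$ for all $t\in[0,1]$.
\item Let $\hy\in\Lm(\kappa,\sigma)$ with $\kappa>0$. If $\hy\in\ri\Lm$ or if $\Lm$ is polyhedral, then uniform quadratic growth holds at $\hy$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $y\in\Lm(\kappa,\sigma)$. The choice $x=\ox$ gives $g(\oz+u)\ge g(\oz)+\la y,u\ra-\frac\sigma2\|u\|^2$, so $y\in\partial g(\oz)$. The choice $u=\oz-\Phi(x)$ gives $L(x,y)\ge L(\ox,y)-C\|x-\ox\|^2$ on $\Th$, so $-\nabla_xL(\ox,y)\in N_\Th(\ox)$. Thus $y\in\Lm$. For $y$ in a bounded subset of $\Lm$, the second bracket in \eqref{split} is nonnegative, and the first is at least $-C\|x-\ox\|^2$ on $\Th$ by Taylor's formula. This proves (a). Part (b) holds because $F_y$ is affine in $y$.

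In both cases of (c), the set $\Lm-\hy$ coincides with a cone inside some ball $\gamma\B$. For $t\in(0,1)$, every $y\in\Lm\cap\B_{t\gamma}(\hy)$ is therefore of the form $(1-t)\hy+ty'$ with $y'\in\Lm\cap\B_\gamma(\hy)$. By (a) and (b), $y\in\Lm((1-t)\kappa-tC,\sigma)$ with $C$ independent of $t$. It remains to take $t$ small.
\end{proof}

The compactness argument in the next proof is that of \cite[Theorem~4.7]{HS}, which in turn follows \cite{SS}.

\begin{Theorem}\label{uqg}
Assume that the SOSC holds at $\oy\in\Lm$.
\begin{enumerate}
\item There are $\kappa_0>0$ and $\sigma_0\ge0$ such that $\Lm(\kappa_0,\sigma_0)$ contains $\oy$ and contains points of $\ri\Lm$ arbitrarily close to $\oy$.
\item If both second subderivatives in \eqref{sosc} are semi-stable, then uniform quadratic growth holds at $\oy$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Suppose that $y^k\in\Lm\setminus\Lm(1/k,k)$ and $y^k\to\oy$. There are $x^k\in\Th$ and $u^k\in\Y$ such that
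$$
F_{y^k}(x^k,u^k)+\tfrac k2\|u^k\|^2<\tfrac1{2k}t_k^2,\qquad t_k:=\|x^k-\ox\|.
$$
Lemma~\ref{sets}(a) gives $k\|u^k\|^2<Ct_k^2$. Hence $t_k>0$, $u^k/t_k\to0$, and $u^k\to0$. By lower semicontinuity, each cluster point of $\{x^k\}$ solves \eqref{comp}, so $t_k\to0$. Along a subsequence, $w^k:=(x^k-\ox)/t_k\to w\neq0$ and $\zeta^k:=(\Phi(x^k)+u^k-\oz)/t_k\to Jw$. Dividing \eqref{split} by $t_k^2/2$, we obtain
\begin{equation}\label{quot}
\la\nabla_{xx}^2L(\ox,\oy)w,w\ra+\Delta^2_{t_k}\delta_\Th\big(\ox,-\nabla_xL(\ox,y^k)\big)(w^k)+\Delta_{t_k}^2g(\oz,y^k)(\zeta^k)\le o(1).
\end{equation}
Under semi-stability this contradicts \eqref{sosc}, which proves (b).

For $y^k\equiv\oy$ the contradiction needs no semi-stability. So $\oy\in\Lm(2\kappa_0,\sigma_0)$ for some $\kappa_0>0$ and $\sigma_0\ge0$. Take any $y'\in\ri\Lm$. For small $t>0$, the point $(1-t)\oy+ty'$ lies in $\ri\Lm$, and it lies in $\Lm(\kappa_0,\sigma_0)$ by Lemma~\ref{sets}(a) and (b).
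\end{proof}

\section{Local Convergence Analysis of ALM}\label{local}

Fix any $\tau\ge0$ for the rest of the paper. We call a step $(x,u,y^+)$ {\em admissible} if it is an $\epsilon$-step with $\epsilon=\tau\|u\|$. This is a relative error rule of the kind introduced in \cite{R76}, and exact minimizers satisfy it. The algorithm also allows the tolerances of \cite{FS,HS}.

\begin{Algorithm}[ALM]\label{alm}
Choose $(x^0,y^0)$, positive numbers $\hat c$ and $\rho_k$, and a function $\epsilon:\R_+\to\R_+$ with $\epsilon(0)=0$ and $\epsilon(t)=o(t)$. For $k=0,1,\ldots$, put $r_k=r(x^k,y^k)$ and compute a step $(x^{k+1},u^k,y^{k+1})$ from $(y^k,\rho_k)$ that obeys one of two rules:
\begin{itemize}[noitemsep,topsep=2pt,leftmargin=3em]
\item[(R1)] it is admissible;
\item[(R2)] it is a $(\tau\|u^k\|+\epsilon(r_k))$-step and $\|y^{k+1}-y^k\|\le\hat c\,r_k$.
\end{itemize}
\end{Algorithm}

Call $\hy\in\Lm$ {\em regular} if $M$ is calm at $\hy$ and uniform quadratic growth holds at $\hy$.

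\begin{Proposition}\label{one}
Let $\hy$ be regular. There are positive constants $\gamma,\hat\rho,C_0$ with the following property. If $y\in\B_\gamma(\hy)$, $\rho\ge\hat\rho$, and $\eta\ge0$, then every $(\tau\|u\|+\eta)$-step $(x,u,y^+)$ from $(y,\rho)$ with $y^+\in\B_{5\gamma}(\hy)$ satisfies
\begin{equation}\label{contr}
\|x-\ox\|+\dl(y^+)\le C_0\big(\dl(y)/\rho+\eta\big).
\end{equation}
Moreover, every admissible step from such $(y,\rho)$ satisfies $\|y^+-y\|\le4\dl(y)$, and hence \eqref{contr} with $\eta=0$.
\end{Proposition}
\begin{proof}
Choose $\gamma$ so that calmness, Theorem~\ref{gap}, and uniform quadratic growth with constants $\kappa,\sigma$ all apply on $\B_{5\gamma}(\hy)$. Put $s=\sigma+4\tau^2$, $\hat\rho=\max\{2,2s\}$, and $d=\dl(y)$. Proposition~\ref{basic}(c) with $\ty=P_\Lm(y)\in\B_\gamma(\hy)$ gives
\begin{equation}\label{key}
f_\rho(y)+\tfrac\kappa2\|x-\ox\|^2+\tfrac{\rho-s}2\|u\|^2\le d\|u\|+2\eta^2.
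\end{equation}
In particular, $\frac\rho4\|u\|^2\le d\|u\|+2\eta^2$, so $\|u\|\le4d/\rho+2\eta$. For $\eta=0$ this says $\|y^+-y\|\le4d$. Next,
$$
d\|u\|-\frac{\rho-s}2\|u\|^2\le\frac{d^2}{2(\rho-s)}\le\frac{d^2}{2\rho}+\frac{sd^2}{\rho^2}.
$$
Insert this bound and Theorem~\ref{gap} into \eqref{key}. The terms $d^2/(2\rho)$ cancel, leaving $\frac\kappa2\|x-\ox\|^2\le Cd^2/\rho^2+2\eta^2$. Finally, Proposition~\ref{basic}(b) and calmness give $\dl(y^+)\le C(\|x-\ox\|+\|u\|+\eta)$, and \eqref{contr} follows.
\end{proof}

\begin{Theorem}\label{lcon}
Assume that the SOSC holds at $\oy\in\Lm$, together with one of the following conditions:
\begin{enumerate}
\item $\oy\in\ri\Lm$, and $M$ is calm at some point of $\Lm$;
\item $\Lm$ is polyhedral, and $M$ is calm at $\oy$;
\item the second subderivatives in \eqref{sosc} are semi-stable, and $M$ is calm at $\oy$.
\end{enumerate}
Then there are positive constants $\bar\rho,\varepsilon_0,C$ such that every sequence generated by Algorithm~{\rm\ref{alm}} with $(x^0,y^0)\in\B_{\varepsilon_0}(\ox,\oy)$ and $\rho_k\ge\bar\rho$ converges to $(\ox,y^\infty)$ for some $y^\infty\in\Lm$. The errors
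$$
D_k=\|x^k-\ox\|+\dl(y^k)\quad\mbox{and}\quad E_k=\|(x^k,y^k)-(\ox,y^\infty)\|
$$
satisfy $D_{k+1}\le q_kD_k$ and $E_{k+1}\le q_kE_k$ with $q_k=C/\rho_k+o(1)\le\frac12$. The term $o(1)$ is absent at steps obeying {\rm(R1)}. Thus the convergence is Q-linear, and it is Q-superlinear if $\rho_k\to\infty$.
\end{Theorem}
\begin{proof}
In each case $\oy$ is regular, by Proposition~\ref{transfer}(b), Lemma~\ref{sets}(c), and Theorem~\ref{uqg}. Take $\gamma,\hat\rho,C_0$ from Proposition~\ref{one}. If $y^k\in\B_\gamma(\oy)$ and $D_k\le\gamma$, then $r_k\le CD_k$. So there are $C_1\ge4$ and a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\searrow0$ such that, for these iterates and $\rho_k\ge\hat\rho$, either rule gives
$$
\|y^{k+1}-y^k\|\le C_1D_k\quad\mbox{and}\quad\epsilon(r_k)\le\omega(D_k)D_k.
$$
Put $C_2=2(1+2C_1)C_0$. Choose $\bar\rho\ge\hat\rho$ and $\varepsilon_0$ with $C_2(1/\bar\rho+\omega(2\varepsilon_0))\le\frac12$ and $(1+4C_1)\varepsilon_0\le\gamma$.

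Suppose that $y^j\in\B_\gamma(\oy)$ and $D_j\le2^{1-j}\varepsilon_0$ for all $j\le k$, as is true for $k=0$. Then $\|y^{k+1}-\oy\|\le\varepsilon_0+C_1\sum_{j\le k}D_j\le\gamma$, and \eqref{contr} yields
$$
D_{k+1}\le C_0\big(1/\rho_k+\omega(D_k)\big)D_k\le D_k/2.
$$
By induction this holds for all $k$. Hence $x^k\to\ox$, and $\{y^k\}$ is a Cauchy sequence with limit $y^\infty\in\Lm$. Summing the dual steps gives $E_k\le(1+2C_1)D_k$, while clearly $D_k\le2E_k$. Both claimed estimates follow with $q_k=C_2(1/\rho_k+\omega(D_k))$. Under (R1) we use \eqref{contr} with $\eta=0$, and $\omega$ drops out.
\end{proof}

\begin{Remark}\label{contains}
The algorithm of \cite{HS} imposes the first test in \eqref{test}, with tolerance $\epsilon(r_k)$, and the bound $\|x^{k+1}-x^k\|+\|y^{k+1}-y^k\|\le\hat c\,r_k$. Under the hypotheses of \cite[Theorem~5.6]{HS}, its steps near $(\ox,\oy)$ also pass the second test, so Theorem~\ref{lcon}(c) covers its sequences.

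To see this, let $(x,u,y^+)$ be such a step from $(y,\rho)$, with $\rho$ large. Put $t=\|u\|+\epsilon(r_k)$, $\ty=P_\Lm(y^+)$, and $h=y-\ty$. Those hypotheses give the local error bound $\|x-\ox\|+\dl(y^+)\le Cr(x,y^+)$ \cite[Theorem~3.9]{HS}. Hence $\|x-\ox\|+\|y^+-\ty\|\le Ct$ by Proposition~\ref{basic}(a). Since $\Th$ is affine around $\ox$, \eqref{split} and \eqref{opt} give $F_\ty(x,u)\le C\|x-\ox\|^2+\la y^+-\ty,z-\oz\ra\le Ct^2$. Therefore
$$
\L(x,y,\rho)-\psi(\ox)=F_\ty(x,u)+\frac{\|y^+-\ty\|^2-\|h\|^2}{2\rho}\le Ct^2-\frac{\|h\|^2}{2\rho}.
$$
Uniform quadratic growth gives $\ty\in\Lm(0,\sigma)$ for a fixed $\sigma$, so $f_\rho(y)\le\|h\|^2/(2(\rho-\sigma))$. Thus $\L(x,y,\rho)$ exceeds the minimum by at most $Ct^2+\sigma\|h\|^2/\rho^2$. This is $O(t^2)$ because $\|h\|\le\rho\|u\|+Ct$. So (R2) holds once $\tau$ and $\epsilon(\cdot)$ are enlarged, independently of $\rho$.
\end{Remark}

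The first example shows that Theorem~\ref{lcon} is out of reach of the KKT error bound, and that the second test in \eqref{test} is needed for general $g$.

\begin{Example}\label{ex1}
Let $\X=\Y=\R$, $\Th=[-1,1]$, $\ph(x)=-\frac34x^2$, and $\Phi(x)=x$. Let $g$ be the piecewise linear interpolant of $z^2$ with nodes $0$ and $\pm2^n$, $n\in\mathbb Z$. Then $g(z)\ge z^2$, so $\ox=0$, $\Lm=\{0\}$, and the SOSC holds. Since $\nabla_xL(0,y)=y$, the mapping $M$ is calm, and Theorem~\ref{lcon}(a) applies. For $t=2^{-n}$ with $n\ge1$, we have $\partial g(t)=[\frac32t,3t]$, so $(t,\frac32t)$ is a KKT pair. These pairs tend to $(0,0)$. Hence the error bound fails, and a method that tests only stationarity can stay at any of them forever.
\end{Example}

The second example shows that the SOSC and calmness alone do not give local linear convergence at a relative boundary point of $\Lm$.

\begin{Example}\label{ex2}
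Let $\Omega\subset\R^2$ be the convex hull of $0$ and the points $c_j=(1/j,1/j^2)$, $j\ge1$. Take $\Th=[-1,1]$, $\Y=\R\times\R^2$, and
$$
\ph(x)=-\tfrac12x^2,\qquad\Phi(x)=(x,0),\qquad g(s,v)=\max\Big\{s^2,\;\max_{c\in\Omega}\la c,v\ra\Big\}.
$$
Then $\psi(x)=\frac12x^2$ and $\ox=0$. All subgradients of $g$ lie in $\R\times\Omega$, and $\nabla_xL(0,y)$ is the first component of $y$. It follows that $\Lm=\{0\}\times\Omega$ and that $M$ is calm at every multiplier. The SOSC holds at $\oy=0$ because $g(s,v)\ge s^2$.

Fix $n$ and put $q=(2n+1,-n(n+1))$, so that $1-\la c_j,q\ra=(j-n)(j-n-1)/j^2\ge0$. Let $T$ be the triangle with vertices $0,c_n,c_{n+1}$. For $c\in T$, the barycentric weight of $0$ is $\lambda(c)=1-\la c,q\ra$. Hence
\begin{equation}\label{minor}
g(s,v)\ge\lambda(c)s^2+\la c,v\ra,\quad\mbox{with equality if }v=s^2q.
\end{equation}
Choose $c^0$ in the interior of $T$ with $\lambda_0:=\lambda(c^0)>\frac12$. Put $\beta(\lambda)=1-1/(2\lambda)$ and $x^k=(-1)^k/(N+k)$, where $N\ge1$. Define $\lambda_{k+1}>\lambda_k$, $\rho_k$, and $s_k$ by
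$$
\rho_k\beta(\lambda_{k+1})=1-\frac{x^k}{x^{k+1}}=2+\frac1{N+k},\qquad s_k=\frac{x^{k+1}}{2\lambda_{k+1}},\qquad\lambda_{k+1}=\lambda_k+\rho_ks_k^2\|q\|^2.
$$
This is possible because $\rho_ks_k^2$ is a positive, continuous, decreasing function of $\lambda_{k+1}$. Set $c^{k+1}=c^k-\rho_ks_k^2q$ and $y^k=(x^k,c^k)$, so that $\lambda(c^k)=\lambda_k$. Since $\sum_k\rho_ks_k^2\le3/(N\beta(\lambda_0))$, all $c^k$ lie in $T$ when $N$ is large.

In the objective of \eqref{aug} for $(y^k,\rho_k)$, replace $g$ by the minorant \eqref{minor} with $c=c^{k+1}$. The result is a quadratic function of $(x,u)$. It is strictly convex because $\lambda_{k+1}>\frac12$ and $\rho_k\beta(\lambda_{k+1})>1$. Its gradient vanishes at $x=x^{k+1}$, $u=(s_k-x^{k+1},s_k^2q)$, where \eqref{minor} is an equality. So this point solves the true subproblem, and $y^k-\rho_ku=y^{k+1}$.

Thus the exact ALM produces the sublinearly convergent sequence $\{x^k\}$. As $N\to\infty$, the parameters $\rho_k$ tend uniformly to $2/\beta(\lambda_0)$, which can be any number above $4$. For large $n$ and $N$, the starting point is as close to $(\ox,\oy)$ as we please.
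\end{Example}

\begin{Example}\label{ex3}
Hypotheses (H4) and (H5) cannot be dropped either. Let $\Th=[-1,1]$, $\Y=\R$, and $\rho_k\equiv\rho$, and use exact steps.
\begin{enumerate}
\item Let $\ph(x)=x^2$, $\Phi\equiv0$, and $g(z)=\frac34|z|^{4/3}$. Then $\Lm=\{0\}$ and the SOSC holds. The iterates satisfy $y^{k+1}+\rho(y^{k+1})^3=y^k$, so they converge sublinearly whenever $y^0\ne0$.
\item Let $\ph(x)=\frac23|x|^3$, $\Phi(x)=x^2$, and $g=\delta_{\{0\}}$. Then $\Lm=\R$, and every $\oy>0$ satisfies the SOSC and condition (a) of Theorem~\ref{lcon}. For $y^0\in(-1,0)$, the numbers $t_k=-y^k$ are positive and satisfy $t_{k+1}+\rho t_{k+1}^2=t_k$ and $|x^{k+1}|=t_{k+1}$. Hence $|x^k|\ge1/(t_0^{-1}+\rho k)$ for $k\ge1$.
\end{enumerate}
\end{Example}

\section{Convergence of ALM from Arbitrary Multipliers}\label{global}

Throughout this section the SOSC holds at some $\oy\in\Lm$, and all steps are admissible. With $\kappa_0,\sigma_0$ from Theorem~\ref{uqg}(a), fix any numbers
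\begin{equation}\label{par}
\sigma\ge1+2\sigma_0+4\tau^2\quad\mbox{and}\quad R>\|\oy\|.
\end{equation}
The number $\sigma$ is a fixed penalty parameter, and the ball $R\B$ plays the role of the safeguarding set in \cite{ABMS,KS}. For the analysis only, fix a point $y^\circ\in\Lm(\kappa_0,\sigma_0)\cap\ri\Lm$ with $\|y^\circ\|<R$. By Proposition~\ref{basic}(c), every admissible step from $(y,\rho)$ with $\rho\ge\sigma$ satisfies
\begin{equation}\label{cut}
f_\rho(y)+\tfrac{\kappa_0}2\|x-\ox\|^2+\tfrac\rho4\|u\|^2\le\la y-y^\circ,u\ra.
\end{equation}
So $u$ separates $y$ from $y^\circ$, wherever $y$ is. The next procedure uses this fact in the way shallow cuts are used to round a convex body in \cite[Sections~3.3 and 4.6]{GLS}. Let $e_1,\ldots,e_m$ be an orthonormal basis of $\Y$.

\begin{Algorithm}[centering with tolerance $\delta>0$]\label{center}
The procedure keeps an ellipsoid $c+A\B\subset\Y$ from one call to the next. Before the first call, $c=0$ and $A=RI$.
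\begin{itemize}[noitemsep,topsep=2pt]
\item[(1)] Form the $2m$ {\em probes} $c\pm\frac1{4m}Ae_i$. If a probe $y$ has $\|y\|>R$, set $h=y$ and go to (3).
\item[(2)] Compute an admissible step from $(y,\sigma)$ for each probe $y$. If one of these steps has $\|u\|>\delta$, set $h=u$ and go to (3). Otherwise return $c$.
\item[(3)] Make a {\em cut}: replace $(c,A)$ by the pair $(c',A')$ of Lemma~\ref{ell}, and go to (1).
\end{itemize}
\end{Algorithm}

\begin{Proposition}\label{cprop}
Algorithm~{\rm\ref{center}} has the following properties.
\begin{enumerate}
\item As long as all tolerances used are at least $\delta$, the total number of cuts over all calls is at most $12m^2\ln(R/\alpha)$, where $\alpha=\min\{R-\|y^\circ\|,\delta/4\}$. In particular, every call terminates.
\item A point $c$ returned with tolerance $\delta$ satisfies $\|c\|\le R$ and $f_\sigma(c)\le2R\delta$.
\item There is a compact set $K\subset\ri\Lm$, with uniform quadratic growth at each of its points, such that $\dist(c,K)\to0$ as $\delta\to0$, uniformly over all points $c$ that can be returned with tolerance $\delta$.
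\end{enumerate}
\end{Proposition}
\begin{proof}
Let a cut be caused by the probe $y$, and let $y'\in\B_\alpha(y^\circ)\subset R\B$. If $h=y$, then $\la h,y'-y\ra\le R\|y\|-\|y\|^2<0$. If $h=u$, then \eqref{cut} gives $\la h,y'-y\ra\le\alpha\|u\|-\frac\sigma4\|u\|^2\le0$. In both cases
$$
\la h,y'-c\ra\le\la h,y-c\ra\le\|A^*h\|/(4m).
$$
By Lemma~\ref{ell} and induction, every ellipsoid contains $\B_\alpha(y^\circ)$. Comparing volumes after $N$ cuts gives $\alpha^m\le e^{-N/(12m)}R^m$, which proves (a).

Put $S_\delta=\{y\in R\B\,|\,f_\sigma(y)\le2R\delta\}$. When $c$ is returned, \eqref{cut} shows that all probes lie in this convex set. Their convex hull contains $c+\nu A\B$, where $\nu=1/(4m^{3/2})$. Hence $c+\nu A\B\subset S_\delta$, which proves (b).

Since $y^\circ\in c+A\B$, we also get $c-\nu(y^\circ-c)\in S_\delta$. Equivalently,
$$
c\in\frac{S_\delta+\nu y^\circ}{1+\nu}.
$$
As $\delta\searrow0$, the compact sets $S_\delta$ decrease to $S_0=\Lm(0,\sigma)\cap R\B$, so they converge to $S_0$ in the Hausdorff distance. Set $K=(S_0+\nu y^\circ)/(1+\nu)$. Since $S_0\subset\Lm$ and $y^\circ\in\ri\Lm$, we have $K\subset\ri\Lm$. By Lemma~\ref{sets}(b), $K\subset\Lm(\nu\kappa_0/(1+\nu),\sigma)$. Lemma~\ref{sets}(c) now gives (c).
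\end{proof}

The restarted method calls this procedure only when the ALM steps fail to shrink.

\begin{Algorithm}[restarted ALM]\label{ralm}
Choose $y^0\in R\B$, penalty parameters $\rho_k\ge3\sigma$, and numbers $\theta_k\in(0,\frac14]$. Set $\ty^0=y^0$ and compute an admissible step $(x^1,u^0,y^1)$ from $(\ty^0,\rho_0)$. For $k=1,2,\ldots$, proceed as follows.
\begin{itemize}[noitemsep,topsep=2pt]
\item[(1)] Compute an admissible step $(x,u,y^+)$ from $(y^k,\rho_k)$. If
\begin{equation}\label{accept}
\|(x,y^+)-(x^k,y^k)\|\le\theta_{k-1}\|y^k-\ty^{k-1}\|,
\end{equation}
set $\ty^k=y^k$ and $(x^{k+1},u^k,y^{k+1})=(x,u,y^+)$.
\item[(2)] Otherwise {\em restart}: obtain $\ty^k$ from Algorithm~\ref{center} with tolerance $\delta_k=8R\,16^{-k}/\rho_k$, and compute an admissible step $(x^{k+1},u^k,y^{k+1})$ from $(\ty^k,\rho_k)$.
\end{itemize}
\end{Algorithm}

Since $R$ may be as large as we wish, $y^0$ is arbitrary.

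\begin{Theorem}\label{main}
Assume that the SOSC holds at some $\oy\in\Lm$, and let $\sigma$ and $R$ satisfy \eqref{par}. Then Algorithm~{\rm\ref{ralm}} is well defined, and every sequence it generates has the following properties.
\begin{enumerate}
\item The sequence $\{y^k\}$ is bounded, $\dl(y^k)\to0$, and
$$
\|x^k-\ox\|\le C\,2^{-k},\qquad r(x^k,y^k)\le C\,4^{-k}\qquad\mbox{for all }k\ge1.
$$
If $g$ and $\Th$ are semialgebraic, then $\dl(y^k)\to0$ R-linearly. If $\{\rho_k\}$ is bounded, the first $k$ iterations solve at most $71m^3k+O(1)$ subproblems, including those of Algorithm~{\rm\ref{center}}.
\item Suppose that $M$ is calm at some point of $\Lm$. There are constants $\bar\rho$ and $\bar k$, independent of $y^0$, $\{\rho_k\}$, and $\{\theta_k\}$, such that the following holds whenever $\theta_k\rho_k\ge\bar\rho$ for all $k$. At most $\bar k$ restarts occur, the sequence $\{(x^k,y^k)\}$ converges to $(\ox,y^\infty)$ for some $y^\infty\in\Lm$, and for all $k\ge1$ after the last restart,
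$$
\|(x^{k+1},y^{k+1})-(\ox,y^\infty)\|\le2\theta_k\|(x^k,y^k)-(\ox,y^\infty)\|.
$$
For $\rho_k\ge4\bar\rho$, the choice $\theta_k=\bar\rho/\rho_k$ gives Q-linear convergence with factor $2\bar\rho/\rho_k$, and Q-superlinear convergence if $\rho_k\to\infty$.
\item Under the hypotheses of Theorem~{\rm\ref{lcon}}, no restart occurs if $y^0$ is close enough to $\oy$ and $\inf_k\theta_k\rho_k$ is large enough.
\end{enumerate}
\end{Theorem}
\begin{proof}
The algorithm is well defined by Proposition~\ref{cprop}(a).

\smallskip\noindent{\bf Claim I.} {\em We have $\|y^{k+1}-\ty^k\|=\rho_k\|u^k\|\le8R\,4^{-k}$ for all $k\ge0$.}\smallskip

For $k=0$ this follows from \eqref{cut} and $\|y^0-y^\circ\|\le2R$. If iteration $k$ is not a restart, it follows from \eqref{accept} and the bound for $k-1$. At a restart, the definition of $f_\sigma$ and the second test in \eqref{test} give
$$
-f_\sigma(\ty^k)+\tfrac{\rho_k-\sigma}2\|u^k\|^2\le F_{\ty^k}(x^{k+1},u^k)+\tfrac{\rho_k}2\|u^k\|^2\le\tau^2\|u^k\|^2.
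$$
Since $4\tau^2\le\sigma\le\rho_k/3$, Proposition~\ref{cprop}(b) yields $\rho_k\|u^k\|^2\le4f_\sigma(\ty^k)\le8R\delta_k$. Multiplying by $\rho_k$ proves the claim.

The point $y^0$ and all restart points lie in $R\B$. So Claim~I shows that $y^k$ and $\ty^k$ lie in $12R\B$. By \eqref{cut} and Proposition~\ref{basic}(a),
$$
\tfrac{\kappa_0}2\|x^{k+1}-\ox\|^2\le13R\|u^k\|\quad\mbox{and}\quad r(x^{k+1},y^{k+1})\le(1+\tau)\|u^k\|.
$$
These give the two rates in (a). Proposition~\ref{basic}(b) and Lemma~\ref{Hup} then show that $H(y^k)\le C2^{-k}$. As $H$ is continuous with zero set $\Lm$, we get $\dl(y^k)\to0$.

If $g$ and $\Th$ are semialgebraic, so are $H$ and $\dl$, since $\ph$ and $\Phi$ enter them only through data at $\ox$. These two continuous functions have the same zeros. The Lojasiewicz inequality \cite[Corollary~2.6.7]{BCR} therefore gives an integer $N\geq1$ with $\dl^{\,N}\le CH$ on $12R\B$. Hence $\dl(y^k)\le C2^{-k/N}$.

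If $\{\rho_k\}$ is bounded, Proposition~\ref{cprop}(a) allows at most $12m^2k\ln16+O(1)$ cuts in the first $k$ iterations. Each cut and each return costs at most $2m$ subproblems, and each iteration solves at most two more. The total is at most $(24m^3\ln16+2m+2)k+O(1)\le71m^3k+O(1)$. This completes (a).

For (b) and (c), let $K$ be any nonempty compact set of regular multipliers. By Proposition~\ref{one} and a finite covering of $K$, there are positive $\gamma,\hat\rho,C_0$ such that every admissible step from $(y,\rho)$ with $\dist(y,K)\le\gamma$ and $\rho\ge\hat\rho$ satisfies
\begin{equation}\label{unif}
\|y^+-y\|\le4\dl(y)\quad\mbox{and}\quad\|x-\ox\|+\dl(y^+)\le C_0\dl(y)/\rho.
\end{equation}
Put $\bar\rho=\max\{\sigma,\hat\rho,10C_0\}$.

\smallskip\noindent{\bf Claim II.} {\em If $\dist(\ty^k,K)\le\gamma/9$ and $\theta_j\rho_j\ge\bar\rho$ for all $j\ge k$, then no restart occurs after iteration $k$.}\smallskip

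Let $j>k$, and suppose that no restart occurs strictly between $k$ and $j$. Then $\ty^k,y^{k+1},\ldots,y^j$ are consecutive ALM iterates. By \eqref{unif} and induction, each of these steps at least halves $\dl$, and all these points are within $\gamma/9+8\dl(\ty^k)\le\gamma$ of $K$. Put $d=\dl(\ty^{j-1})$. Then $\|y^j-\ty^{j-1}\|\ge d-\dl(y^j)\ge d/2$. Now apply \eqref{unif} to the trial step $(x,u,y^+)$ of iteration $j$, and then to the step of iteration $j-1$:
$$
\|x-x^j\|+\|y^+-y^j\|\le\|x^j-\ox\|+5\dl(y^j)\le\frac{5C_0d}{\rho_{j-1}}\le\frac{\theta_{j-1}d}2\le\theta_{j-1}\|y^j-\ty^{j-1}\|.
$$
So \eqref{accept} holds at iteration $j$, and the claim follows by induction.

Part (c) is Claim~II with $K=\{\oy\}$ and $k=0$. For (b), take $K$ from Proposition~\ref{cprop}(c). It lies in $\ri\Lm$, so its points are regular by Proposition~\ref{transfer}(b). Since $\delta_k\le8R\,16^{-k}$, there is $\bar k\ge1$ such that a restart at any iteration $k\ge\bar k$ gives $\dist(\ty^k,K)\le\gamma/9$. By Claim~II, such a restart is the last one. Hence there are at most $\bar k$ restarts.

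Put $s_k=\|(x^{k+1},y^{k+1})-(x^k,y^k)\|$. For $k\ge1$ after the last restart, \eqref{accept} gives $s_{k+1}\le\theta_ks_k\le s_k/4$. So the sequence converges, and by (a) its limit is $(\ox,y^\infty)$ with $y^\infty\in\Lm$. The distances $E_k$ to this limit satisfy
$$
E_{k+1}\le\sum_{j>k}s_j\le\tfrac43\theta_ks_k\quad\mbox{and}\quad s_k\le E_k+E_{k+1}\le E_k+\tfrac13s_k.
$$
Therefore $E_{k+1}\le2\theta_kE_k$.
\end{proof}

We conclude with some consequences and limitations. If $g$ is convex piecewise linear-quadratic and $\Th$ is polyhedral, then $M$ is calm at every multiplier \cite[Proposition~3.8(a)]{HS}. For these problems, NLPs included, Theorem~\ref{main}(b) needs only the SOSC at one multiplier, whereas \cite{FS,HS21} require a start near that multiplier. For nonlinear SDPs, Theorem~\ref{main}(a) gives R-linear convergence of $\|x^k-\ox\|+\dl(y^k)$ with bounded penalties, without strict complementarity or a constraint qualification.

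The constant $\bar\rho$ in (b) need not be known. Keep $\theta_k$ constant, double the penalty parameter after each restart, and leave it unchanged otherwise. Claim~II then rules out infinitely many restarts, so the penalty parameter is eventually constant.

On the other hand, $\sigma$ and $R$ must be large enough, and the subproblems must be solved nearly to global optimality over the localized set $\Th$. Without calmness we do not claim that $\{y^k\}$ has a single limit. The factor $m^3$ makes the restarts expensive when $m$ is large, and we do not know whether a restart rule with dimension-free cost exists.

\section{Appendix}\label{appe}

The following shallow-cut update is a version of the classical one in \cite{YN,GLS}. We include a proof that covers all $m\ge1$.

\begin{Lemma}\label{ell}
Let $A:\Y\to\Y$ be linear and invertible, let $c\in\Y$, and let $h\ne0$. Put $e=A^*h/\|A^*h\|$, $\beta=1/(4m)$, $s=(1-\beta)/(2m+2)$, and
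$$
c'=c-sAe,\qquad A'=\sqrt{1+\tfrac1{2m^2}}\;A\Big(I-\big(1-\sqrt{\tfrac m{m+1}}\,\big)ee^*\Big).
$$
Then $c'+A'\B$ contains every $y\in c+A\B$ with $\la h,y-c\ra\le\beta\|A^*h\|$, and
$$
0<|\det A'|\le\exp\big(-\tfrac1{12m}\big)|\det A|.
$$
\end{Lemma}
\begin{proof}
Write $y=c+A\xi$ with $\|\xi\|\le1$ and put $t=\la\xi,e\ra\in[-1,\beta]$. Then $\|\xi\|^2+\frac1m(t+1)(t-\beta)\le1$. Completing the square in $t$ gives
$$
\|\xi-te\|^2+\frac{m+1}m(t+s)^2\le1+\frac\beta m+\frac{m+1}ms^2\le1+\frac1{2m^2}.
$$
This says that $y\in c'+A'\B$. Since $(1+1/m)^m\ge2$, we also have
$$
\Big(\frac{\det A'}{\det A}\Big)^2=\Big(1+\frac1{2m^2}\Big)^m\frac m{m+1}\le\exp\Big(\frac1{2m}-\frac{\ln2}m\Big)\le\exp\Big(-\frac1{6m}\Big),
$$
which proves the determinant bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, {\em SIAM J. Optim.} 32 (2022), 1759--1790.
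\end{thebibliography}

\end{document}
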